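# Spurious Maxima in Bispectrum Inversion, with Application to Multireference Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the non-convex fit of Fourier phases to an exact bispectrum, and the related likelihood of multireference alignment (MRA), for real signals of odd length $N$. Both are usually optimized by local search. We show that both have spurious local maxima for typical signals from standard random models. Weight each squared bispectrum residual by the $p$th power of the modulus of its entry; the high-noise likelihood corresponds to $p=2$. For a random binary signal of prime length with $k\to\infty$ spikes and $k\le N^c$, there is a transition at $p=1$. Above it, a small neighborhood of the zero-phase signal contains a local maximum that is asymptotically orthogonal to every shift of the truth. For $0<p<1$ it contains none. Gaussian signals whose Fourier amplitudes decay with exponent $\beta>1/p$ have exponentially many spurious maxima, with probability arbitrarily close to one. At sufficiently high noise and with enough data, two consequences follow for expectation maximization (EM). Started from a spike, it fails on typical sparse signals. Started at random, it fails with probability $1-e^{-cN}$ on a typical white Gaussian signal plus two non-resonant sinusoids of any fixed common amplitude. Finally, for infinitely many $N$, the conjecture that unit weights give a benign landscape becomes false after a change of the weights by at most $2N^{-3/4}$. The case of exactly unit weights remains open.

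## I. Introduction

Multireference alignment is the task of estimating $x\in\mathbb R^N$, up to a circular shift, from

$$\xi_j=R_{s_j}x+\varepsilon_j,\qquad j=1,\dots,M.$$

Here $(R_sx)[n]=x[n-s]$, the shifts are independent, uniform and unknown, and the noise is $\mathcal N(0,\sigma^2I)$. The model isolates a central difficulty of cryo-electron microscopy: the observations are too noisy to be aligned individually.

Bendory, Boumal, Ma, Zhao and Singer [1] compared two approaches that avoid alignment. One fits the Fourier phases to the bispectrum by optimizing over a torus. The other maximizes the marginal likelihood by EM. Both problems are non-convex, yet both methods succeeded from random starting points. The authors asked why, and conjectured that with exact data and unit weights every second-order critical point on the torus is a global optimum.

The closest subsequent work is that of Fan, Sun, Wang and Wu [2]. They proved that the likelihood is benign at low noise, and that at high noise it is governed by a weighted version of the torus problem. They also constructed open sets of signals with a spurious local maximum, for even $N\ge6$ and odd $N\ge53$. A construction for continuous shifts appears in [3]. The slow convergence of EM and its bias toward its initialization are studied in [4]. For Gaussian mixtures with unconstrained centers, random initialization can fail with high probability [5].

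The counterexamples in [2], [3] use specially designed spectra. They do not say whether spurious maxima occur for typical signals, how many there can be, or whether an ordinary initialization finds them. Table I summarizes our answers. Every signal in it is determined by its bispectrum and is recovered from exact data by frequency marching [1]. The obstructions therefore concern local search alone.

| Signal | Weights | Result |
|---|---|---|
| $k$ random spikes, $N$ prime, $1\ll k\le N^c$ | $p>1$ | A local maximum with relative error $\sqrt2-o(1)$ |
| Gaussian, power-law decay $\beta$ | $p\beta>1$ | At least $e^{cN}$ spurious maxima |
| White Gaussian plus two tones | $p=2$ | At least $e^{cN}$ spurious maxima; high-noise EM fails from a random start |
| Non-vanishing DFT, $N=q^2+q+1$, $q$ a large prime power | Suitably chosen, within $2N^{-3/4}$ of one | A strict spurious maximum |

*Table I. Summary of results. Precise assumptions and probabilities are in Sections III–VI.*

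Section II sets up the optimization problem. Sections III, IV and V treat sparse signals, Gaussian signals and nearly unit weights. Section VI turns to EM and Section VII concludes. The longer proofs are in the Appendix.

Throughout, $N$ is odd and indices are taken modulo $N$. The unitary DFT of $x$ is $y$, the phase of a number $u\ne0$ is $\tilde u$, and $\chi_n(a)=e^{2\pi i an/N}$. For a function $g$ of the frequency $a$, we write $\langle g\rangle$ for its average and $\hat g(n)=\langle g\bar\chi_n\rangle$. The latter is real if $g(-a)=\overline{g(a)}$. The relative error of a signal $x'$ is $\operatorname{err}(x')=\min_s\|R_sx'-x\|/\|x\|$.

## II. Optimization over Phases

Assume $y[a]\ne0$ for $a\neq0$. We index the bispectrum as $B[a,b]=y[a]y[b]\overline{y[a+b]}$. Write candidate phases as $z[a]=\tilde y[a]e^{i\theta_a}$, with $\theta_{-a}=-\theta_a$ and $\theta_0=0$. They form a torus of dimension $(N-1)/2$. Let $x_\theta$ be the signal with DFT $y[a]e^{i\theta_a}$, and put

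$$\partial\theta(a,b)=\theta_a+\theta_b-\theta_{a+b}.$$

With exact data, the weighted least-squares problem of [1] is to maximize

$$f(\theta)=\sum_{a,b}W[a,b]^2\cos\partial\theta(a,b).$$

For positive weights, the global maxima correspond exactly to the shifts of $x$. Other local maxima are called *spurious*.

The choice $W^2=|B|^p$ gives

$$f_p(\theta)=\sum_{a,b}w_aw_bw_{a+b}\cos\partial\theta(a,b),\qquad w_a=|y[a]|^p.$$

Unit weights correspond to $p=0$, the weights suggested in [1] to $p=1$, and the high-noise likelihood to $p=2$. Terms involving the zero frequency are constant. For $0<a<N/2$,

$$\frac{\partial f_p}{\partial\theta_a}=6w_aX_a,\qquad X_a(\theta)=-\sum_b w_bw_{a+b}\sin\partial\theta(a,b).\tag{II.1}$$

The terms $b$ and $-a-b$ of this sum are equal, and the terms $b=0,-a$ vanish.

A nonempty compact set $K$ is a *well* if every maximizer of $f_p$ on $K$ is interior to $K$. A well contains a local maximum.

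A compact set $K$ is a *trap* if $K=\{\theta\in O:V_i(\theta)\le0\text{ for all }i\}$, where $O$ is open, the finitely many $V_i$ are smooth on $O$, and each $V_i$ has negative derivative along $X$ on $K\cap\{V_i=0\}$.

## III. Sparse Signals and the Zero-Phase Maximum

Sparse signals are a standard model of atomic structure in MRA [6]. We examine the landscape near the *zero-phase point* $z\equiv1$. Its signal has DFT $|y|$ and carries no information beyond the power spectrum.

For a binary signal with $k$ spikes, set $Y(a)=\sqrt{N/k}\,\overline{y[a]}$ and

$$\mathcal E=\big\langle |Y|^{p+\min(p,1)}|z-1|^2\big\rangle,\qquad \rho^2=k^{-1}e^{-\sqrt{\log k}},\qquad K_0=\{\mathcal E\le\rho^2\}.$$

**Theorem III.1.** *Fix $p>0$ with $p\ne1$. There is $c=c(p)>0$ with the following property. Let $N$ be prime, let $k\le N^c$, and let $x$ be the indicator of a uniformly random $k$-subset of $\mathbb Z_N$. With probability tending to one as $k\to\infty$:*

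1. *Uniformly on $K_0$, $\operatorname{err}(x_\theta)=\sqrt2-o(1)$.*
2. *If $p>1$, then $f_p$ is strictly smaller on $\{\mathcal E=\rho^2\}$ than at the zero-phase point. Hence $K_0$ is a well and contains a spurious local maximum.*
3. *If $p<1$, then the Hessian of $f_p$ has a positive eigenvalue at every point of $K_0$.*

The DFT does not vanish here, because $N$ is prime and $0<k<N$.

The mechanism is as follows. Up to a constant factor, $f_p$ is the sum of cubes of a weighted cross-correlation between $x$ and $x_\theta$. At the truth, this cross-correlation has one large peak. At the zero-phase point it has $k$ nearly equal peaks, one for each spike.

Cubing rewards any imbalance among the peaks. Creating an imbalance, however, requires a change of phases, which lowers their average height. The ratio of gain to loss tends to

$$\frac{\mathbb E|Z|^{p-1}}{\mathbb E|Z|^{p+1}}=\frac2{p+1},$$

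where $Z$ is standard complex Gaussian. The proof is in Appendices A and B.

The cubic functional, and the fact that a map of equal point atoms is proportional to its square, go back to Cochran and Sayre in crystallography [7], [8]. There the single-peak map is the unwanted solution. Here the roles of the two maps are exchanged.

## IV. Gaussian Signals and Twisted Rings

We consider two models.

- **Power-law model.** For $0<a<N/2$, $y[a]=a^{-\beta}g_a$ with independent standard complex Gaussians $g_a$. The mean is arbitrary.
- **Two-tone model.** $x[n]=g[n]+A\cos(2\pi d_1n/N)+A\cos(2\pi d_2n/N)$, where $g\sim\mathcal N(0,I)$ and $A>0$ is fixed. We require non-resonance: $id_1+jd_2\not\equiv0$ whenever $0<\max(|i|,|j|)\le4$.

**Theorem IV.1.** *Consider the power-law model with $p>0$ and $p\beta>1$, or the two-tone model with $p=2$. For every $\epsilon>0$ there is $c>0$ such that, for all large odd $N$, the following holds with probability at least $1-\epsilon$. The function $f_p$ has at least $e^{cN}$ disjoint shift-invariant wells, none containing a global maximum.*

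For $p=2$, the condition $\beta>1/2$ covers every power law of finite total power.

The exponential order is optimal. The critical set is defined by equations of degree at most three in $N-1$ real variables, so it has at most $5^N$ components by Milnor's bound [9]. Since $f_p$ is constant on each component, every well contains one.

The proof finds many small subsystems that behave like a cycle of coupled oscillators. Such cycles are known to have stable twisted states [10]. We need a version that holds regardless of all the other phases.

A *ring* consists of frequencies $a_0,\dots,a_7$, indexed modulo 8, whose steps $e_j=a_{j+1}-a_j$ are

$$d_1,\ d_1,\ d_2,\ d_2,\ -d_1,\ -d_1,\ -d_2,\ -d_2.$$

The frequencies $a_0,\dots,a_7,d_1,d_2$ must be nonzero and distinct up to sign. The angles

$$\delta_j=\theta_{a_{j+1}}-\theta_{a_j}-\theta_{e_j}$$

are shift invariant, sum to zero modulo $2\pi$, and vanish at the truth. For a twist $\kappa=\pm1$, let $E_j\in(-\pi,\pi]$ represent $\delta_j-\kappa\pi/4$.

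**Lemma IV.2.** *Suppose that a vector field $U$ satisfies, for some $J>0$,*

$$|U_{a_j}-J(\sin\delta_j-\sin\delta_{j-1})|\le10^{-3}J\quad(j=0,\dots,7),\tag{IV.1}$$

*and $|U_{d_1}|,|U_{d_2}|\le10^{-3}J$. Then $\|E\|^2$ has negative derivative along $U$ wherever $\|E\|=1/10$.*

*Proof.* The sum of the $E_j$ is a multiple of $2\pi$ of modulus less than one, so it is zero. Let $\mathcal L$ be the Laplacian of the 8-cycle. Its nonzero eigenvalues lie in $[2-\sqrt2,4]$. The hypotheses give $\dot E=-J(\mathcal L\sin\delta+e')$ with $\|e'\|\le3\sqrt8\cdot10^{-3}$. Moreover,

$$\sin\delta=\sin(\kappa\pi/4)\mathbf 1+E/\sqrt2+e'',\qquad \|e''\|\le\|E\|^2/2.$$

Therefore

$$E^\top\dot E\le-J\big((\sqrt2-1)10^{-2}-2\cdot10^{-3}-3\sqrt8\cdot10^{-4}\big)<0.\qquad\blacksquare$$

Call a ring *rigid* if, for some $J>0$, (IV.1) holds with $U=X$ at every $\theta$. Call it *locked* if also $|X_{d_1}|,|X_{d_2}|\le10^{-3}J$ everywhere.

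**Lemma IV.3.** *In the setting of Theorem IV.1, with probability at least $1-\epsilon$ there are at least $cN$ rigid rings that have the same steps and are disjoint up to sign. In the two-tone model they can be taken to be locked.*

The proof is in Appendix C.

*Proof of Theorem IV.1.* Assign a twist to each ring, and let $K$ be the set where $\|E\|\le1/10$ for every ring. This set is nonempty, compact and shift invariant, and it contains no global maximum.

Suppose that a maximizer on $K$ has $\|E\|=1/10$ for some ring. Move only the phases of that ring, with velocities $X_{a_j}$. By Lemma IV.2, this motion is nonzero and stays in $K$ for a short time. By (II.1), it strictly increases $f_p$, a contradiction. Thus $K$ is a well. Different assignments give disjoint wells, so there are at least $2^{cN}$. $\blacksquare$

## V. Nearly Unit Weights

With unit weights, the landscape does not depend on the signal. The next theorem shows that the conjecture of [1], if true, has almost no margin.

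**Theorem V.1.** *Let $x$ have non-vanishing DFT.*

1. *Let $q$ be a sufficiently large prime power and $N=q^2+q+1$. There are weights, independent of $x$ and respecting the symmetries of the bispectrum, with*
$$\max_{a,b}|W[a,b]-1|\le2N^{-3/4},$$
*for which $f$ has a local maximum with negative definite Hessian and value $O(N^{-1/4})\max f$. This remains true on the $N$-dimensional torus used for complex signals.*
2. *Let $N\equiv7\pmod8$ be prime. Give every unordered triple $\{a,b,-a-b\}$ of nonzero frequencies the same total weight in $f$. Then $f$ has a non-optimal point at which both its gradient and its Hessian vanish.*

Part 1 uses Singer's planar difference sets [11]. Part 2 uses the Legendre symbol. It refutes the variant of the conjecture in which redundant bispectrum entries are counted once. Both are proved in Appendix D.

## VI. Expectation Maximization

Let $\ell(x')$ be the population log-likelihood. The population EM step is $x'\mapsto x'+\sigma^2\nabla\ell(x')$, and the same identity holds for a finite sample with the averaged log-likelihood [2]. Write the nonzero-frequency DFT coefficients of $x'$ as $r_a\tilde y[a]e^{i\theta_a}$.

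**Proposition VI.1.** *Fix $x$ with $y[a]\neq0$ for $a\ne0$, fix $\gamma>0$, and take $p=2$.*

1. *If $K$ is a well, then for all large $\sigma$ the likelihood has a local maximum with $\theta\in K$ and $\max_a|r_a-|y[a]||\le\gamma$.*
2. *Let $K$ be a trap, and let $\Omega$ be a compact set of starting points with all $r_a>0$ and with $\theta$ interior to $K$. For all large $\sigma$, every EM iterate started in $\Omega$ has $\theta\in K$. After $O(\sigma^2)$ steps, every iterate also has $\max_a|r_a-|y[a]||\le\gamma$.*

*For each such $\sigma$, both statements hold almost surely for the empirical likelihood once $M$ is large enough.*

The proof, in Appendix E, uses the high-noise expansion of [2], [3], [12]. The separation between fast magnitudes and slow phases is also central to [4].

**Theorem VI.2.** *The following statements hold for population EM when $\sigma$ exceeds a threshold that depends on the signal and, in part 1, on the starting point. For each such $\sigma$, they hold almost surely for sample EM and the empirical likelihood once $M$ is large enough.*

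1. *Let $x$ be as in Theorem III.1 with $p=2$. With probability tending to one, the likelihood has a local maximum of relative error at least $1.4$. Moreover, if EM starts from a signal with positive DFT, such as a spike or a periodized Gaussian bump, all its limit points have relative error at least $1.4$.*
2. *Consider the power-law model with $\beta>1/2$, or the two-tone model. For each $\epsilon>0$ there is $c>0$ such that, for large odd $N$ and with probability at least $1-\epsilon$, the likelihood has at least $e^{cN}$ local maxima, no two related by a shift.*
3. *In the two-tone model, with the same quantifiers, there is a set of starting points of $\mathcal N(0,I)$-measure at least $1-e^{-cN}$ from which every EM iterate has relative error at least $c$.*

*Proof.* The claims about local maxima follow from Theorems III.1 and IV.1 and Proposition VI.1.

For the rest of part 1, use Sard's theorem to choose a regular value $t$ of $f_2$ strictly between its maximum on $\{\mathcal E=\rho^2\}$ and its value at the zero-phase point. By (II.1), the set $\{\mathcal E<\rho^2,\ f_2\ge t\}$ is a trap. Its interior contains the phases of the starting point. Apply Proposition VI.1 with small $\gamma$.

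For part 3, the initial phases are independent and uniform. Each locked ring therefore starts with $\|E\|\le1/20$, for the twist $+1$, with a fixed positive probability, independently of the other rings. With probability at least $1-e^{-c'N}$, this happens for at least $c'N$ rings. By Lemma IV.2, the conditions $\|E\|\le1/10$ on these rings define a trap. There are finitely many such traps. After discarding starting points of arbitrarily small measure, Proposition VI.1 applies to all of them with one noise threshold.

On a trapped ring, the shift-invariant angle

$$\delta_0+\delta_4=\theta_{a_1}-\theta_{a_0}+\theta_{a_5}-\theta_{a_4}$$

is within $0.2$ of $\pi/2$. After any shift, one of these four phases is thus wrong by at least $1/3$. The rings of Appendix C have $|y[a_j]|\ge1$. Each therefore contributes at least $\sin^2(1/3)$ to the squared error, whatever the estimated magnitudes. Finally, $\|x\|^2=O(N)$ with probability tending to one. $\blacksquare$

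## VII. Conclusions and Perspective

Spurious maxima in MRA occur for typical signals, with exact data, and ordinary initializations can be trapped by them. For sparse signals, the weights imposed by the likelihood stabilize a solution that is essentially uncorrelated with the truth. This supports the suggestion in [1] of initializing EM by bispectrum inversion, in particular by one of its initialization-free methods.

Several limitations should be kept in mind. Our noise and sample thresholds are not explicit. The rings are rare configurations, so the constants in Section IV are very small, and the results do not conflict with successful experiments at moderate $N$. In the power-law model we do not bound the relative error of the spurious maxima away from zero. The borderline $p=1$ in Theorem III.1 is not treated, and we have not settled the conjecture for exactly unit weights.

## Appendix

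### A. Estimates for a random sparse signal

Draw the spike positions $t_1,\dots,t_k$ independently and uniformly, and let $D$ be their set. With probability $1-O(k^4/N)$, they are distinct and their unordered pairwise sums are distinct. It therefore suffices to work in this model, where $Y=k^{-1/2}\sum_j\chi_{t_j}$.

For a unit vector $\alpha\in\mathbb R^k$, let $G_\alpha=\sum_j\alpha_j\chi_{t_j}$. Distinctness of the sums gives $\langle|G_\alpha|^4\rangle\le2$. Put

$$\Phi(Y)=|Y|^{p-1}Y,\qquad m=\langle|Y|^{p+1}\rangle,\qquad \mu=\mathbb E|Z|^{p-1}=\Gamma\big(\tfrac{p+1}2\big),$$

and define $r$ by

$$\widehat{\Phi(Y)}=mk^{-1/2}1_D+r.$$

**Lemma A.1.** *Let $\gamma=\min(p/2,1)$. If $c$ is small enough, the following hold with probability tending to one.*

1. *$\langle|Y|^s\rangle=\Gamma(1+s/2)+o(1)$ for any prescribed finite set of exponents $s>0$. In particular, $m=\frac{p+1}2\mu+o(1)$.*
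2. *$\langle|Y|^{2p}1_{|Y|>\log k}\rangle\le k^{-2}$.*
3. *$\|r1_D\|_2\le k^{-2}$ and $\|r\|_4\le k^{-1/2-\gamma/8}$.*
4. *If $p>1$, then $\sup_\alpha\langle|Y|^{p-1}(\Im[\tilde Y\bar G_\alpha])^2\rangle\le\mu/2+o(1)$.*

*Proof.* We first compare frequency averages with integrals over $\mathbb T^k$, where $\mathbb T=\mathbb R/\mathbb Z$. Let $d\le3$ and $0<h\le1$. Suppose that $\Psi$ on $(\mathbb T^k)^d$ is bounded by $L$ and is $h$-Hölder with constant $L$ in each coordinate. If $a_1,\dots,a_d$ are independent uniform frequencies, then

$$\Big|\mathbb E\,\Psi(a_1t/N,\dots,a_dt/N)-\int\Psi\Big|\le CLkN^{-h/8}.\tag{A.1}$$

To see this, convolve in each coordinate with the Fejér kernel of degree $Q=\lfloor N^{1/4}\rfloor$. Its second moment is $O(1/Q)$, so $\Psi$ changes uniformly by at most $CLkQ^{-h/2}$. For the resulting polynomial, the expectation over $t$ equals the integral unless $\sum_i\nu_ia_i\equiv0$ for some nonzero integer vector with $\|\nu\|_\infty\le Q$. Since $N$ is prime, this event has probability at most $(2Q+1)^3/N$. This proves (A.1).

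All functions used here and in Appendix B have $L\le k^C$, with $C$ and $h$ depending only on the fixed exponents. For small $c$, the right side of (A.1) is thus at most $k^{-10}$. Taking $d=2$ bounds the mean squared difference between a frequency average and its integral. By Chebyshev's inequality, any $O(k^2)$ such averages are simultaneously within $k^{-3}$ of their integrals, with probability tending to one.

In the integrals, $Y=k^{-1/2}\sum_j\zeta_j$, where the $\zeta_j$ are independent and uniform on the unit circle. The pair $(Y,\zeta_1)$ converges in law to $(Z,\zeta_1)$ with independent components, and each positive moment of $|Y|$ is bounded. This proves part 1.

For part 2, Hoeffding's inequality bounds the expectation by $k^p(4e^{-(\log k)^2/4}+1/N)$. Apply Markov's inequality.

For part 4, consider the matrix with entries

$$\int|Y|^{p-1}\,\Im(\tilde Y\bar\zeta_i)\,\Im(\tilde Y\bar\zeta_j).$$

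It is invariant under permutations and annihilates $\mathbf 1$. Its norm is therefore $k/(k-1)$ times its diagonal entry, which tends to $\mu/2$. The matrix of frequency averages is within $k^{-2}$ of it in norm.

For part 3, the numbers $\widehat{\Phi(Y)}(t_j)$ are within $k^{-3}$ of a common value, and their mean is exactly $mk^{-1/2}$. Hence $|r(t_j)|\le2k^{-3}$.

Outside $D$, $r$ agrees with $\hat P$, where $P=\Phi(Y)-Y\int|Y|^{p+1}$. Let $P_\nu$, $\nu\in\mathbb Z^k$, be the Fourier coefficients of $P$ on $\mathbb T^k$. Applying (A.1) to $P(s_1)P(s_2)\bar P(s_3)\bar P(s_1+s_2-s_3)$ gives

$$\mathbb E\|\hat P\|_4^4\le\sum_\nu|P_\nu|^4+k^{-10}.$$

By Markov's inequality, it remains to show that

$$\sum_\nu|P_\nu|^4=O(k^{-2-\gamma}).\tag{A.2}$$

We use three bounds:

$$\sum_\nu|P_\nu|^2\le C,\qquad \sum_\nu\|\nu\|_2^2|P_\nu|^2\le C,\qquad \sum_{\|\nu\|_\infty\ge2}|P_\nu|^2\le Ck^{-\gamma}.\tag{A.3}$$

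The first is Parseval's identity. For the other two, set $Y'=Y-k^{-1/2}\zeta_1$. For large $k$, both $Y$ and $Y'$ have uniformly bounded planar densities. This is the local central limit theorem, which applies because the fifth power of the characteristic function $J_0(|\cdot|)$ is integrable on the plane. Their absolute moments of any fixed order greater than $-2$ are therefore bounded. Each partial derivative of $P$ is at most $Ck^{-1/2}(1+|Y|^{p-1})$ in modulus, which gives the second bound.

For the third, approximate $\Phi(Y)$ by its first-order Taylor polynomial at $Y'$ when $|Y'|\ge2k^{-1/2}$, and by zero otherwise. In the first case the error is at most

$$Ck^{-1}|Y'|^{p-2}\le Ck^{-(1+\gamma)/2}|Y'|^{p-1-\gamma}.$$

The second case has probability $O(1/k)$ and error $O(k^{-p/2})$. The mean squared error is thus $O(k^{-1-\gamma})$. The approximation contains only frequencies with $|\nu_1|\le1$. Summing the resulting bound over the $k$ coordinates completes (A.3).

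A common rotation of the $\zeta_j$ shows that $P_\nu=0$ unless $\sum_j\nu_j=1$. The coefficients are permutation invariant, and by construction they vanish at the standard basis vectors. A family of permutation orbits, each of size at least $S$ and with total squared mass $T$, contributes at most $T^2/S$ to (A.2). For large $k$ there are three cases.

- No value occurs $k-2$ or more times in $\nu$. Then $S\ge\binom k3$, and the contribution is $O(k^{-3})$.
- A value occurs exactly $k-2$ times. Then $S\ge\binom k2$, and $\sum_j\nu_j=1$ forces $\|\nu\|_\infty\ge2$. The contribution is $O(k^{-2-2\gamma})$.
- A value occurs $k-1$ times. It is nonzero, so $\|\nu\|_\infty\ge k-2$. Then $T=O(k^{-2})$, and the contribution is $O(k^{-4})$.

This proves (A.2). $\blacksquare$

### B. Proof of Theorem III.1

Since $e^{i\theta}=\tilde Yz$, the function $f_p$ is a positive multiple of

$$F=\sum_nv(n)^3,\qquad v=\widehat{\Phi(Y)z}=mk^{-1/2}1_D+r+h,$$

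where $\Delta=z-1$ and $h=\widehat{\Phi(Y)\Delta}$.

*Part 1.* The normalized inner product of $R_sx_\theta$ with $x$ is $\widehat{|Y|Yz}(s)$. Lemma A.1 with exponent two bounds its modulus by $O(k^{-1/2})+\langle|Y|^2|\Delta|\rangle$. Splitting at $|Y|=\tau$ and using Cauchy–Schwarz bounds the last term by $2\tau^2+C_\tau\sqrt{\mathcal E}$. It is therefore $o(1)$ uniformly on $K_0$. Since $\|x_\theta\|=\|x\|$, the claim follows.

*Part 2.* Let $p>1$ and $\mathcal E=\rho^2$. Parseval's identity and Lemma A.1 give

$$\|h\|_2^2\le(\log k)^{p-1}\rho^2+4k^{-2}.\tag{B.1}$$

Since $\Re\Delta=-|\Delta|^2/2$,

$$\sum_{n\in D}h(n)=\sqrt k\,\langle|Y|^{p+1}\Re\Delta\rangle=-\tfrac12\sqrt k\,\rho^2.\tag{B.2}$$

For a unit vector $\alpha$,

$$\sum_j\alpha_jh(t_j)=-\big\langle|Y|^p\,\Im\Delta\,\Im(\tilde Y\bar G_\alpha)\big\rangle-\tfrac12\big\langle|Y|^p|\Delta|^2\,\Re(\tilde Y\bar G_\alpha)\big\rangle.$$

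By Cauchy–Schwarz and part 4 of the lemma, the first term is at most $\rho\sqrt{\mu/2+o(1)}$ in modulus.

For the second, choose $\frac12<\tau<\min(\frac34,\frac p{p+1})$. Then

$$|Y|^p|\Delta|^2\le4\big(|Y|^{p+1}|\Delta|^2\big)^\tau|Y|^{p-\tau(p+1)}.$$

Apply Hölder's inequality to these two factors and $|G_\alpha|$, with exponents $1/\tau$, $1/(\frac34-\tau)$ and $4$. The second term is $O(\rho^{2\tau})=o(\rho)$. Maximizing over $\alpha$ gives

$$\|h1_D\|_2^2\le(\mu/2+o(1))\rho^2.\tag{B.3}$$

Now expand the cube around $h=0$:

$$F-F|_{z=1}=\frac{3m^2}k\sum_{n\in D}h(n)+\frac{3m}{\sqrt k}\|h1_D\|_2^2+\mathcal R,$$

where

$$|\mathcal R|\le\frac{6m}{\sqrt k}\|r1_D\|_2\|h\|_2+3\|r\|_4^2\|h\|_2+3\|r\|_4\|h\|_2^2+\|h\|_2^3.$$

The quantity $\rho\sqrt k$ tends to zero faster than every negative power of $\log k$, and more slowly than every negative power of $k$. By (B.1) and part 3 of the lemma, $\mathcal R=o(\rho^2/\sqrt k)$. Equations (B.2) and (B.3) then yield, uniformly,

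$$F-F|_{z=1}\le-\frac{3m\rho^2}{2\sqrt k}\big(m-\mu-o(1)\big).$$

This is negative, because $m-\mu\to(p-1)\mu/2>0$.

*Part 3.* Let $p<1$. On $K_0$ we have $\|h\|_2\le\rho=o(k^{-1/2})$. Consequently both $\|v-mk^{-1/2}1_D\|_\infty$ and $\|v^2-m^2k^{-1}1_D\|_2$ are $o(k^{-1/2})$.

Fix $\tau>0$ and move $\theta$ in the bounded odd direction

$$\phi=\frac{\Im(\bar Y\chi_{t_1})}{|Y|^2+\tau}.$$

The derivatives $\dot v=\widehat{i\phi\Phi(Y)z}$ and $\ddot v=-\widehat{\phi^2\Phi(Y)z}$ have bounded $\ell_2$ norms. From $\ddot F=6\sum v\dot v^2+3\sum v^2\ddot v$ we obtain

$$\sqrt k\,\ddot F\ge6m\,\dot v(t_1)^2-3m^2\langle\phi^2|Y|^{p+1}\rangle-o(1).$$

Put $\mu_\tau=\mathbb E[|Z|^{p+1}/(|Z|^2+\tau)]$. Replacing $z$ by $1$ changes $\dot v(t_1)$ by $O(\rho)$. The comparison with integrals in Appendix A then gives

$$\dot v(t_1)=\mu_\tau/2+o(1),\qquad \langle\phi^2|Y|^{p+1}\rangle\le\mu_\tau/2+o(1).$$

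Hence $\sqrt k\,\ddot F\ge\frac32m\mu_\tau(\mu_\tau-m)-o(1)$. As $\tau\downarrow0$, $\mu_\tau$ increases to $\mu$, which exceeds the limit of $m$. A small fixed $\tau$ makes the bound positive. $\blacksquare$

### C. Proof of Lemma IV.3

*Two-tone model.* Away from the tones $\pm d_1,\pm d_2$ and zero, the $w_a$ are standard exponential variables, independent apart from $w_a=w_{-a}$. For a suitable $C_0$ and large $N$, the following hold together with probability at least $1-\epsilon/2$:

- $w_{d_i}=(1+o(1))A^2N/4$;
- the sum of $w_a^2$ over nonzero frequencies other than the tones is at most $3N$;
- $w_a\le C_0$ for $a\in\{2d_1,2d_2,d_1\pm d_2\}$.

Let $S=\{id_1+jd_2:|i|,|j|\le2\}$, which has 25 elements. Since $|S-S|\le81$, a greedy choice gives at least $N/162-1$ centers $n$ such that $S$ and all the sets $\pm n+S$ are pairwise disjoint. In the patch $n+S$, the eight points with $\max(|i|,|j|)=1$ form a ring.

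Fix $H\ge1$. Call a patch *heavy* if $w_a\in[H,H+1]$ on its ring and $w_a\le1$ on its other points. Patches are heavy independently, with a fixed positive probability. Thus at least $cN$ are heavy with probability tending to one.

Put $J=A^2NH/2$, and consider (II.1) at a site $a_j$ of a heavy ring. No term contains two tones, since $a_j\notin S$. The two neighbors on the ring, each counted twice, contribute

$$J\big(\sin\delta_j-\sin\delta_{j-1}+O(1/H)+o(1)\big).$$

The other terms containing a tone contribute $O(J/H)$. By Cauchy–Schwarz, the terms containing no tone contribute at most $3N$. The same decomposition gives $|X_{d_i}|\le2A^2C_0N+3N$. For $H$ large in terms of $A$ and $C_0$, every heavy ring is locked.

*Power-law model.* Put $s=p\beta>1$ and $\eta=10^{-4}$, so that $w_a=a^{-s}|g_a|^p$ for $0<a<N/2$. We take $d_1=d$ and $d_2=5d$, where $d$ satisfies

$$|w_{5d}/w_d-1|\le\eta,\qquad w_{jd}\le\eta w_d\quad(2\le j\le12,\ j\ne5).\tag{C.1}$$

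This event has the same positive probability for every $d<N/24$. These events are independent as $d$ runs over the powers of 13.

Since $\sum a^{-s}<\infty$, we can choose constants $d_0,c_0,C_0$, and then an integer $L\ge12d_0$, with the following property. With probability at least $1-\epsilon/2$, some $d\le d_0$ satisfies (C.1) and

$$w_d\ge c_0,\qquad \sum_{0<|b|\le N/20}w_b\le C_0,\qquad \sum_{L<|b|\le N/20}w_b\le\frac{\epsilon\eta c_0}{200}.$$

Condition on such values of the weights with $|b|\le N/20$.

Cut $[N/5,2N/5]$ into blocks of $3L+1$ consecutive integers, discarding a remainder. In each block place the ring

$$n+d\cdot(0,1,2,7,12,11,10,5),$$

with at least $L$ points of the block on either side. Non-adjacent ring sites differ by $\pm jd$, where $2\le j\le12$ and $j\ne5$.

Call a block *heavy* if $N^sw_a\in[H,H+1]$ on its ring and $N^sw_a\le1$ elsewhere in the block. For large fixed $H$, these independent events have probabilities bounded away from zero and at most $1/2$. Hence linearly many blocks are heavy with probability tending to one.

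Conditionally on which blocks are heavy, each $N^sw_a$ with $3N/20\le a\le9N/20$ has mean at most $2H$, provided $H$ is large. Indeed, conditioning a block not to be heavy at most doubles a mean. For a heavy ring, the quantity

$$T=N^s\sum_{j=0}^7\ \sum_{L<|b|\le N/20}w_bw_{a_j+b}$$

therefore has conditional mean at most $16H\epsilon\eta c_0/200$. Two applications of Markov's inequality show that, with probability at least $1-\epsilon/4$, at least half of the heavy rings have $T\le\eta c_0H$. Retain those rings.

Put $J=2w_dHN^{-s}$, and consider (II.1) at a retained site $a_j$. The terms in which both $b$ and $a_j+b$ are farther than $N/20$ from zero total at most $\sum_{|b|>N/20}w_b^2$. This bound is common to all sites and has mean $O(N^{1-2s})$. It is thus $o(J)$ with probability tending to one.

The remaining terms equal twice the sum over $|b|\le N/20$. They split as follows.

- The two ring neighbors give $J(\sin\delta_j-\sin\delta_{j-1})$, with error at most $(2\eta+O(1/H))J$.
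- The five other ring sites give at most $(5\eta+O(1/H))J$.
- The other terms with $|b|\le L$ give at most $C_0J/(c_0H)$.
- The terms with $|b|>L$ give at most $\eta J$.

Since $8\eta<10^{-3}$, the retained rings are rigid for large $H$ and $N$. $\blacksquare$

### D. Proof of Theorem V.1

*Part 1.* By Singer's theorem, there is $D\subset\mathbb Z_N$ of size $q+1$ such that every nonzero residue is a difference of two elements of $D$ in exactly one way. Define

$$u_0=1,\qquad u_a=q^{-1/2}\sum_{t\in D}\chi_t(a)\quad(a\ne0).$$

Then $|u_a|=1$, so $u=e^{i\theta^*}$ is a point of the torus. Let $\varrho(n)\in\{0,1,2\}$ count the ordered representations $n=t+t'$ with $t,t'\in D$. It equals one exactly when $n=2t$ for some $t\in D$. Direct calculation gives

$$v:=\hat u=q^{-1/2}1_D+b_0,\qquad \widehat{u^2}=(\varrho-1)/q,\tag{D.1}$$

where $b_0=(1-(q+1)/\sqrt q)/N=O(q^{-3/2})$ is negative. In particular, $v^2-\lambda v$ is constant for $\lambda=q^{-1/2}+2b_0$.

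With unit weights, $F=f/N^2=\sum v^3$, which is $O(q^{-1/2})$ at $\theta^*$. Move in an odd direction $\phi$. Both $\dot v$ and $\ddot v$ sum to zero, while $\sum v\dot v=0$ and $-\sum v\ddot v=\|\dot v\|^2=\langle\phi^2\rangle$. Hence

$$\dot F=0,\qquad \ddot F=3q^{-1/2}\big(2\|\dot v1_D\|^2-\langle\phi^2\rangle\big).$$

For a unit vector $\alpha\in\mathbb R^D$, put $G=\sum_t\alpha_t\chi_t$. Then $\sum_t\alpha_t\dot v(t)=-\langle\phi\,\Im(u\bar G)\rangle$. By (D.1),

$$\langle(\Im[u\bar G])^2\rangle=\frac12\Big(1-\frac{(\sum_t\alpha_t)^2-1}q\Big)\le\frac12\Big(1+\frac1q\Big).$$

Cauchy–Schwarz now yields

$$\ddot F\le3q^{-3/2}\langle\phi^2\rangle.\tag{D.2}$$

We perturb the weights to overcome (D.2) while keeping $\theta^*$ critical. Write $\delta=\partial\theta^*$, and let $\mathbb E$ average over $(a,b)$. By (D.1), for $a\ne0$,

$$|\mathbb E_be^{2i\delta}|=\Big|\sum_n\widehat{u^2}(n)^2\chi_n(-a)\Big|=q^{-2}\Big|\sum_{t\in D}\chi_t(2a)\Big|=q^{-3/2}.$$

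Also, $|\mathbb E[e^{2i\delta}\phi_a\phi_b]|\le\|\widehat{u^2}\|_\infty\langle\phi^2\rangle=\langle\phi^2\rangle/q$, and $\mathbb E(\partial\phi)^2=3\langle\phi^2\rangle$. By symmetry in $(a,b,-a-b)$, each of

$$\mathbb E[\cos^2\delta\,(\partial\phi)^2],\qquad \mathbb E[\sin^2\delta\,(\partial\phi)^2]$$

equals $(\frac32+O(1/q))\langle\phi^2\rangle$. Likewise, the linear form $\phi\mapsto\mathbb E[\cos\delta\sin\delta\,\partial\phi]$ has norm $O(q^{-3/2})$.

There is therefore an odd $\psi$ with $\langle\psi^2\rangle^{1/2}=O(q^{-3/2})$ such that

$$\mathbb E[\sin^2\delta\,\partial\psi\,\partial\phi]=\mathbb E[\cos\delta\sin\delta\,\partial\phi]\quad\text{for every odd }\phi.$$

It satisfies $\|\psi\|_\infty\le\sqrt N\langle\psi^2\rangle^{1/2}=O(q^{-1/2})$. Set

$$W^2=1+3q^{-3/2}(\cos\delta-\sin\delta\,\partial\psi).$$

These weights have the required symmetries and size. By the choice of $\psi$, the gradient still vanishes at $\theta^*$. The second derivative of $f/N^2$ is at most $(3-\frac92+o(1))q^{-3/2}\langle\phi^2\rangle$, which is negative for $\phi\ne0$.

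On the complex torus we must also consider even directions. The symmetry $\theta_a\mapsto-\theta_{-a}$ shows that the gradient vanishes in these directions and that the Hessian has no mixed terms. We have $\mathbb E_b\cos\delta=\lambda$ for $a\neq0$, and this average equals one for $a=0$. For even $\phi$, the unit-weight second derivative is thus at most

$$-3\lambda\langle\phi^2\rangle+2\sum_nv(n)\widehat{u\phi}(n)^2\le-(1-o(1))q^{-1/2}\langle\phi^2\rangle.$$

The change of weights adds only $O(q^{-3/2})\langle\phi^2\rangle$.

*Part 2.* Up to scale, $W^2=2$ on triples with a repeated entry and $W^2=1$ on the others. Let $\psi$ be the Legendre symbol, so that $\psi(-1)=-1$ and $\psi(2)=1$. Take $\theta_a=\frac\pi2\psi(a)$. On every triple of nonzero frequencies,

$$\cos\partial\theta=0,\qquad \sin\partial\theta=\psi(a)\psi(b)\psi(a+b).$$

The Hessian vanishes, and the point is not optimal. For $a\ne0$, the identity $\sum_b\psi(b(a+b))=-1$ shows that the sines sum to $-\psi(a)$. The doubled terms $b=a,\ -2a,\ -a/2$ add $\psi(a)+\psi(a)-\psi(a)$. The gradient therefore vanishes. $\blacksquare$

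### E. Proof of Proposition VI.1

The likelihood separates into a term for the mean and a term for the centered signal. EM maximizes the first in one step, without affecting the second. We may therefore work with mean-zero signals.

Let $T_j(x')=N^{-1}\sum_s(R_sx')^{\otimes j}$. By [3, Theorem 2.2(a)],

$$-\ell(x')=C_\sigma+\sum_{j=1}^3\sigma^{-2j}\Big(\frac{\|T_j(x')-T_j(x)\|^2}{2\,j!}+q_j(x')\Big)+O(\sigma^{-8}).$$

Here $q_j$ belongs to the algebra generated by the invariants of degree less than $j$. The remainder bound also holds for the gradient, uniformly on bounded sets.

On mean-zero signals there are no linear invariants, and the quadratic invariants are spanned by the $r_a^2$. Evaluating the tensor norms in the Fourier basis gives

$$\ell=C'_\sigma-\frac1{4\sigma^4}\sum_{a\ne0}(r_a^2-|y[a]|^2)^2+\frac1{\sigma^6}\Big(\frac16\mathcal F(r,\theta)+Q(r)\Big)+O(\sigma^{-8}),\tag{E.1}$$

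where $Q$ is a polynomial and $\mathcal F$ is the sum defining $f_2$ with $w_a$ replaced by $r_a|y[a]|$.

For part 1, assume $\gamma<\min_{a\ne0}|y[a]|$ and maximize (E.1) over $\theta\in K$ and $\max_a|r_a-|y[a]||\le\gamma$. As $\sigma\to\infty$, every maximizer has $r\to|y|$. Comparing phases at the same $r$ then gives $f_2(\theta)\ge\max_Kf_2-o(1)$. Since $K$ is a well, all maximizers are interior for large $\sigma$.

For part 2, the Euclidean metric is $2\sum_{0<a<N/2}(dr_a^2+r_a^2d\theta_a^2)$. Uniformly for $r$ in compact subsets of the positive orthant, (E.1) gives the EM update

$$r_a^+=r_a+\sigma^{-2}r_a(|y[a]|^2-r_a^2)+O(\sigma^{-4}),$$

$$\theta^+=\theta+\tfrac12\sigma^{-4}\big(X(\theta)+O(\|r-|y|\|)+O(\sigma^{-2})\big).$$

The first recursion preserves a compact box whose interior contains $|y|$ and the starting magnitudes. Within $O(\sigma^2)$ steps it brings $r$ into any prescribed neighborhood of $|y|$ and keeps it there. During these steps the phases move by $O(\sigma^{-2})$, so they remain in $K$.

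By compactness, there is $\lambda>0$ such that the derivative of $V_i$ along $X$ is at most $-\lambda$ on $K\cap\{V_i\ge-\lambda\}$. Take the neighborhood of $|y|$ small and $\sigma$ large. A step starting where $-\lambda\le V_i\le0$ then decreases $V_i$. A step starting where $V_i<-\lambda$ is too short to make it positive. The steps are also too short to leave $O$. Hence the phases stay in $K$ forever.

Finally, fix $\sigma$. By the uniform law of large numbers, the averaged empirical log-likelihood and its gradient converge almost surely, uniformly on compact sets. Part 1 rests on a strict inequality between interior and boundary values, and part 2 tolerates an additional $O(\sigma^{-6})$ error in the EM map. Both therefore persist for all large $M$. $\blacksquare$
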